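# A Short Proof of the Oracle Property of the Split-and-Conquer Estimator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Why does a weighted average of penalized estimators, each fitted to a fraction of the data, behave as if the true model were known? Chen and Xie (2012) gave such an oracle property for their split-and-conquer estimator, and we give a shorter, self-contained route to it. The setting is a canonical generalized linear model with $n$ observations, $s$ nonzero coefficients and $K$ subsets of comparable size. Each subset obeys the design, tail, signal and penalty conditions of the original theorem, and its estimator is the local maximizer near the true parameter. One bound on the Hessian controls the scores, the subset estimators and the weights, and one algebraic identity then gives the result. The estimator converges at the rate $\sqrt{s/n}$ if $s=o(\sqrt n)$ and $K(s+\log n)=O(\sqrt n)$. It has the oracle normal limit if $\sqrt s\,K(s+\log n)=o(\sqrt n)$ and the penalty bias is negligible. These ranges contain the original ones, and the original conditions on the weight matrices and the Lyapunov condition are not needed. We correct the printed bound on the dimension in a range of its exponent where the original statement is false.

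*Keywords:* Cumulant function, Generalized linear models, Oracle property, Penalized regression, Split-and-conquer

## 1 Introduction

Let $y_1,\dots,y_n$ be independent responses with densities

$$c(y_i)\exp[\{y_i\theta_i-b(\theta_i)\}/\phi],\qquad \theta_i=x_i'\beta, \tag{1}$$

where the $x_i\in\mathbb R^p$ are fixed, $\phi>0$ is a constant, and $b$ is finite on $\mathbb R$ and hence smooth. The true parameter $\beta^0$ is sparse, and $p$ may far exceed $n$. Chen and Xie (2012, 2014) divide the data into $K$ subsets, fit a penalized likelihood to each, select variables by a vote, and average the fits with Hessian weights. Their main theorem says that, under regularity conditions and for $K=O(n^{1/5})$, the result has the same limit law as the estimator that knows the true model. All numbering and comparisons below refer to their 2012 report, in which this is Theorem 2.

Least squares shows what must be controlled. There the $k$th subset estimator satisfies $H_k(\hat\beta_k-\beta^0)=\xi_k$, where $H_k=X_k'X_k$ and $\xi_k$ is the score. The weights are the same matrices $H_k$, so adding these equations gives the full-data equation exactly. Under (1), three matrices take the place of $H_k$: the Hessian at the truth, the Hessian at the estimate, and the average Hessian between the two points. It is enough to know that the Hessian is nearly constant near $\beta^0$.

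This fact also settles the probabilistic questions, because the nonlinear part of the log-likelihood is the cumulant generating function of the score. When that function is nearly quadratic, the score has light tails and a normal limit. We therefore prove one Hessian bound and use it throughout.

The original argument has more stages. It imports the theory of the subset estimators from Fan and Lv (2011) and derives a preliminary rate for the combined estimator. It then improves this rate by an expansion, exchanging the weight matrices twice under an extra condition. Finally it repeats the expansion under another extra condition, and uses a Lyapunov condition for the limit law. Our proof has a single expansion and needs none of these three conditions. It takes only two textbook facts from outside: a covering bound for the sphere and the continuity theorem for moment generating functions.

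The ingredients have precedents. Linearizing a Hessian-weighted average is due to Lin and Xi (2011). Zhu et al. (2021) study such averages in fixed dimension, and Zhou et al. (2020) study them for unpenalized generalized linear models of growing dimension. Battey et al. (2018) treat sparse models by averaging debiased estimators instead. Maximizing over the true model and then checking the other coordinates is the method of Fan and Li (2001) and Fan and Lv (2011). Expanding the cumulant function in growing dimension goes back at least to Portnoy (1988), and quadratic bounds on an information ellipsoid are used systematically by Spokoiny (2012). Our contribution is to reduce the theorem of Chen and Xie to one bound and one identity.

Section 2 defines the estimator. Section 3 states the results and derives the original theorem from them, and Section 4 discusses their scope. Conditions and proofs are in the Appendix.

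## 2 The split-and-conquer estimator

Write $\mathcal A=\{j:\beta_j^0\ne0\}$, $\mathcal B=\mathcal A^c$, $s=|\mathcal A|\ge1$ and $d_n=\frac12\min_{j\in\mathcal A}|\beta^0_j|$. We condition on the split, which does not depend on the responses. Subset $k$ has data $(y_k,X_k)$ and size $n_k\asymp n/K$, uniformly in $k$. The columns of $X_k$ are $x_{k,j}$, and $Z_k$ is the submatrix of columns in $\mathcal A$. Scalar functions act on vectors componentwise, and $\Sigma(\theta)=\mathrm{diag}\{b''(\theta)\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

The penalized log-likelihood of subset $k$, with penalty $\rho_k$, is

$$Q_k(\beta)=y_k'X_k\beta-\mathbf 1'b(X_k\beta)-n_k\sum_{j=1}^p\rho_k(|\beta_j|).$$

As in Fan and Lv (2011), the estimator $\hat\beta_k$ is a local maximizer of $Q_k$ on $\mathbb R^p$. Specifically, it is the one that lies in

$$\mathcal N=\{\beta:\ \beta_{\mathcal B}=0,\ \|\beta_{\mathcal A}-\beta^0_{\mathcal A}\|_\infty\le d_n\}.$$

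Theorem 1 shows that, with high probability, there is exactly one such point. Otherwise the estimators may be defined arbitrarily.

For a threshold $w\in[0,K)$, let $\hat{\mathcal A}$ be the set of variables selected in more than $w$ subsets. The combined estimator vanishes outside $\hat{\mathcal A}$, and

$$\hat\beta^{(c)}_{\hat{\mathcal A}}=\Big(\sum_kS_k\Big)^{-1}\sum_kS_k\hat\beta_{k,\hat{\mathcal A}},\qquad S_k=X_{k,\hat{\mathcal A}}'\,\Sigma(X_k\hat\beta_k)\,X_{k,\hat{\mathcal A}}. \tag{2}$$

With $\theta_k^0=X_k\beta^0$ and $e_k=y_k-b'(\theta_k^0)$, the scores and information matrices of the true model are

$$\xi_k=Z_k'e_k,\qquad H_k=Z_k'\Sigma(\theta_k^0)Z_k,\qquad \xi=\sum_k\xi_k,\qquad H=\sum_kH_k.$$

Finally, put $L=s+\log n$ and $\eta_n=\max_k\rho_k'(d_n)$.

## 3 Theoretical results

Conditions A1–A4 are listed in Appendix A. They concern the penalty, the tails, the design and the sizes of the parameters.

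### 3.1 Model selection consistency

**Theorem 1** *Assume A1–A4. There is a constant $C$ such that, for all large $n$, the following hold with probability at least $1-3/n$.*

*(i) Every $Q_k$ has exactly one local maximizer in $\mathcal N$. For every $w\in[0,K)$, we have $\hat{\mathcal A}=\mathcal A$ and $\hat\beta^{(c)}_{\mathcal B}=0$.*

*(ii) The combined estimator satisfies*

$$\big\|H^{1/2}(\hat\beta^{(c)}_{\mathcal A}-\beta^0_{\mathcal A})-H^{-1/2}\xi\big\|\le C\sqrt{s/n}\,(LK+n\eta_n). \tag{3}$$

The term $LK$ is the cost of splitting, and $n\eta_n$ is the cost of the penalty.

### 3.2 Oracle property

**Theorem 2** *Assume A1–A4.*

*(i) If $LK=O(\sqrt n)$, then $\|\hat\beta^{(c)}_{\mathcal A}-\beta^0_{\mathcal A}\|=O_P(\sqrt{s/n})$. If also $s\to\infty$, the bound holds with a fixed constant with probability tending to one.*

*(ii) Suppose $\sqrt s\,LK=o(\sqrt n)$ and $\eta_n=o\{(sn)^{-1/2}\}$. Let $q$ be fixed, and let $D$ be a nonrandom $q\times s$ matrix with $DD'\to G$. Then*

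$$DH^{1/2}(\hat\beta^{(c)}_{\mathcal A}-\beta^0_{\mathcal A})\xrightarrow{\ \mathrm D\ }N(0,\phi G).$$

The full-data estimator $\hat\beta^{(a)}$ is the case $K=1$, and it has the same $H$ and $\xi$. If the hypotheses of (ii) hold for both the split and the undivided data, two applications of (3) give

$$\|H^{1/2}(\hat\beta^{(c)}_{\mathcal A}-\hat\beta^{(a)}_{\mathcal A})\|\to0\quad\text{in probability.}$$

### 3.3 Relation to the original statement

Theorem 2 of Chen and Xie (2012) takes $K=O(n^\delta)$ and assumes their Conditions 1, 2, 5 and 6.

- Part (i) adds their Condition 7, $\delta\le1/4$, $s=O(n^{(1-\delta)/3})$ and $\log p=O(n^{(1-\delta)(1-2\alpha)})$. It concludes sparsity and the rate $\sqrt{s/n}$.
- Part (ii) adds their Conditions 8 and 9, $\delta\le1/5$ and $s=o(n^{(1-2\delta)/3})$. It concludes the normal limit above.

We read that statement with the conventions used in its proof and in Fan and Lv (2011). Thus $n_k\asymp n/K$, constants are uniform over subsets, columns are standardized, the penalty includes its tuning parameter as a factor, and rates are in probability. Two further points need care.

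First, the estimators are printed as an argmax, but the results invoked for them concern local maximizers. The statement is false for global maximizers (Example 1 in Appendix C).

Second, we take $\log p=O(n_k^\alpha)$ in both parts, where $\alpha>0$ is the exponent in their Condition 6. This is the bound that Fan and Lv pair with that condition. It follows from the printed bound when $\alpha\ge1/3$. When $\alpha<1/3$, the statement with the printed bound is false (Example 2).

**Proposition 1** *With this reading, the hypotheses of each part of the original theorem imply those of the same part of Theorem 2. Their Conditions 7 and 8, the trace bound in Condition 5, and the moment and Lyapunov requirements in Condition 9 can be deleted. In part (ii), $\delta\le1/5$ can be replaced by $\delta<1/2$.*

## 4 Discussions

The conditions on the weight matrices disappear because the third-derivative bound, which the subset estimators need in any case, already controls the weights. The proof also closes two gaps in the printed argument. It treats all subsets simultaneously when $K\to\infty$. It also avoids the step $K=O(s)$, which does not follow from the hypotheses, since they allow $s=1$ and $K\asymp n^{1/4}$.

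As in the original, the results concern a particular local maximizer and do not say that an algorithm finds it. The proof uses the exponential family (1) exactly. We do not claim that the dependence on $s$ is optimal. Without a penalty, and under bounded-eigenvalue and fourth-moment assumptions on the design, Zhou et al. (2020) obtain normality for $K=o(\sqrt n/p)$. The $L_\infty$ rate and the selection error bounds of Chen and Xie are separate results, which we neither use nor reprove.

## 5 Appendix

### 5.1 Appendix A: Conditions

All bounds and limits are uniform in $k$ and $j$.

**A1** The penalty $\rho_k$ is nondecreasing, concave and continuously differentiable on $[0,\infty)$, with $\lambda_k=\rho_k'(0+)>0$. On each interval $[\,|\beta_j^0|-d_n,|\beta_j^0|+d_n]$, $j\in\mathcal A$, the derivative $\rho_k'$ is Lipschitz with constant $o(1)$. Also, $\eta_n=O(n^{-1/2})$.

**A2** For $j\in\mathcal B$, $\|x_{k,j}\|=O(\sqrt{n_k})$. For some constant $c_1>0$, the bound
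$$P(|x_{k,j}'e_k|>\|x_{k,j}\|\,\tau)\le2e^{-c_1\tau^2}$$
holds at $\tau=\{2\log(np)/c_1\}^{1/2}$.

**A3** There are constants $c,C>0$ such that, for all $\beta\in\mathcal N$:

(a) $\lambda_{\min}\{Z_k'\Sigma(X_k\beta)Z_k\}\ge cn_k$;

(b) $\|Z_k'\Sigma(\theta_k^0)x_{k,j}\|\le Cn_k$ for $j\in\mathcal B$;

(c) $\lambda_{\max}[Z_k'\,\mathrm{diag}\{|x_{k,j}|\circ|b'''(X_k\beta)|\}Z_k]\le Cn_k$ for $1\le j\le p$, where $\circ$ is the componentwise product.

**A4** $\min(d_n,\lambda_k)\gg[\{s+\log(np)\}/n_k]^{1/2}$ and $sLK=o(n)$.

### 5.2 Appendix B: Proofs

Throughout, $n$ is large and $C$ is a constant that may change from line to line. We identify $v\in\mathbb R^s$ with the parameter $(\beta^0_{\mathcal A}+v,0)$. Define

$$\Lambda_k(v)=\mathbf 1'b(\theta_k^0+Z_kv)-\mathbf 1'b(\theta_k^0)-b'(\theta_k^0)'Z_kv.$$

This function and its gradient vanish at $0$. Its Hessian is $H_k(v)=Z_k'\Sigma(\theta_k^0+Z_kv)Z_k$, with $H_k(0)=H_k$. The likelihood ratio of $v$ to $0$ in subset $k$ is $\exp[\{v'\xi_k-\Lambda_k(v)\}/\phi]$. It has mean one, so

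$$E\exp(v'\xi_k/\phi)=\exp\{\Lambda_k(v)/\phi\}. \tag{4}$$

**Proof of Theorem 1**

*Step 1: the Hessian bound.* Let $\|v\|_k=(v'H_kv)^{1/2}$ and $\mathcal E_k=\{v:\|v\|_k\le M\sqrt L\}$. The constant $M\ge\sqrt{2\phi}$ is fixed in Step 3. By A3(a), every $v\in\mathcal E_k$ satisfies $\|v\|\le r$, where $r=C\sqrt{LK/n}$. By A4, $r=o\{\min(d_n,\lambda_k)\}$ and $\sqrt s\,r\to0$. In particular, $\mathcal E_k\subset\mathcal N$.

By A3(c), each partial derivative of $H_k(v)$ has norm at most $Cn_k$ on $\mathcal N$. Therefore, for $v\in\mathcal E_k$,

$$\|H_k(v)-H_k\|\le Cn_k\|v\|_1\le\varepsilon n_k,\qquad \varepsilon=C\sqrt s\,r\to0. \tag{5}$$

With A3(a) and Taylor's formula, this gives

$$\Lambda_k(v)=\{\tfrac12+O(\varepsilon)\}\|v\|_k^2\quad\text{uniformly on }\mathcal E_k. \tag{6}$$

*Step 2: the scores.* Put $t=\sqrt{2\phi L}$. If $\|v\|_k=t$, then $\Lambda_k(v)\le t^2$ by (6). Hence (4) and Markov's inequality give

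$$P(v'\xi_k>2t^2)\le e^{-t^2/\phi}=e^{-2s}n^{-2}.$$

The sphere $\|v\|_k=t$ contains a set of at most $5^s$ points that comes within $\|\cdot\|_k$-distance $t/2$ of every point of the sphere (Vershynin, 2012, Lemma 5.2). The maximum of a linear function on the sphere is at most twice its maximum on this set. Since $5<e^2$ and $K\le n$, a union bound shows that, with probability at least $1-1/n$,

$$v'\xi_k\le4t\|v\|_k\quad\text{for all }v\text{ and }k. \tag{7}$$

By A2 and a union bound, with probability at least $1-2/n$,

$$|x_{k,j}'e_k|\le C\sqrt{n_k\log(np)}\quad\text{for all }j\in\mathcal B\text{ and }k. \tag{8}$$

The rest of the proof is deterministic, given (7) and (8).

*Step 3: the subset estimators.* On $\mathcal N$, every coordinate in $\mathcal A$ has absolute value at least $d_n$. By concavity of $\rho_k$, the gradient in $v$ of the penalty term of $Q_k$ then has norm at most $n_k\sqrt s\,\eta_n$. For $v\in\mathcal E_k$, (6), (7) and A3(a) give

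$$Q_k(v)-Q_k(0)\le v'\xi_k-\Lambda_k(v)+n_k\sqrt s\,\eta_n\|v\|\le\|v\|_k\big(C_0\sqrt L-\tfrac14\|v\|_k\big).$$

Here $C_0$ depends only on $c$, $\phi$ and the bound on $\sqrt n\,\eta_n$. Fix $M>4C_0$. The right side is then negative on the boundary of $\mathcal E_k$, so $Q_k$ attains its maximum over $\mathcal E_k$ at an interior point $u_k$. At this point,

$$\nabla\Lambda_k(u_k)=\xi_k-g_k,\qquad\|g_k\|\le n_k\sqrt s\,\eta_n, \tag{9}$$

where $g_k$ is the gradient of the penalty term.

We check that $\hat\beta_k=(\beta^0_{\mathcal A}+u_k,0)$ is a local maximizer on $\mathbb R^p$. For $j\in\mathcal B$, let $f(v)=x_{k,j}'b'(\theta_k^0+Z_kv)$. By A3(b) and A3(c), $|f(u_k)-f(0)|\le Cn_k(r+r^2)$. The $j$th partial derivative of the unpenalized part of $Q_k$ at $\hat\beta_k$ is therefore

$$x_{k,j}'e_k-\{f(u_k)-f(0)\}=o(n_k\lambda_k),$$

by (8) and A4. Near $\hat\beta_k$, these derivatives stay below $n_k\lambda_k/2$ in absolute value, while $\rho_k'>\lambda_k/2$ near zero. So, near $\hat\beta_k$, setting $\beta_{\mathcal B}$ to zero cannot decrease $Q_k$, and $\hat\beta_k$ is a local maximizer.

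By A3(a) and the Lipschitz bound in A1, $Q_k$ is strictly concave on $\mathcal N$, so it has no other local maximizer there. Every $\hat\beta_k$ has support $\mathcal A$. The vote is thus unanimous, which proves (i).

*Step 4: the identity.* Put $u=\hat\beta^{(c)}_{\mathcal A}-\beta^0_{\mathcal A}$. Now $S_k=H_k(u_k)$, and (2) says that $\sum_kS_k(u_k-u)=0$. Also, $\nabla\Lambda_k(u_k)=\bar H_ku_k$, where $\bar H_k=\int_0^1H_k(zu_k)\,dz$. Together with (9), these facts give

$$Hu-\xi=\sum_k\big\{(H_k-S_k)u+(S_k-\bar H_k)u_k-g_k\big\}. \tag{10}$$

Expanding $\sum_k(u_k-u)'S_k(u_k-u)\ge0$ and using A3(a) and (5), we find

$$cn\|u\|^2\le\sum_ku'S_ku\le\sum_ku_k'S_ku_k\le2KM^2L.$$

Hence $\|u\|\le Cr$. By (5), both matrix differences in (10) have norm at most $2\varepsilon n_k$. Therefore

$$\|Hu-\xi\|\le Cn\varepsilon r+n\sqrt s\,\eta_n\le C\sqrt s\,(LK+n\eta_n).$$

Multiplying by $H^{-1/2}$, whose norm is at most $(cn)^{-1/2}$, proves (3). ∎

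**Proof of Theorem 2**

If $v'Hv\le M^2L$, then $v$ lies in every $\mathcal E_k$. Independence, (4) and (6) then give

$$\log E\exp(v'\xi/\phi)=\{\tfrac12+O(\varepsilon)\}\,v'Hv/\phi. \tag{11}$$

(i) The right side of (3) is $O(\sqrt s)$, and $E\|H^{-1/2}\xi\|^2=\phi s$. Since $\|H^{-1/2}\|\le(cn)^{-1/2}$, the rate follows. For the last assertion, the argument for (7), applied to (11) with $t^2=2\phi s$, shows that $\|H^{-1/2}\xi\|\le4\sqrt{2\phi s}$ with probability at least $1-(5/e^2)^s$.

(ii) The right side of (3) is $o(1)$ and $\|D\|=O(1)$, so it suffices to treat $DH^{-1/2}\xi$. Fix $a\in\mathbb R^q$ and take $v=\phi H^{-1/2}D'a$. Then $v'Hv=\phi^2a'DD'a$ is bounded, and (11) gives

$$\log E\exp(a'DH^{-1/2}\xi)\to\tfrac12\phi\,a'Ga.$$

Pointwise convergence of moment generating functions near zero to that of a given law implies weak convergence to that law (Curtiss, 1942). Applying this along each direction $a$, and then the Cramér–Wold device, completes the proof. ∎

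**Proof of Proposition 1**

Their Condition 5, without its trace bound, is A3. Their Condition 1, with the bounds on the slope and local concavity of the penalty in Condition 6, gives A1.

Their Condition 2 and standardization give A2. For unbounded responses, Fan and Lv assert the tail bound only for $\tau\le\|x_{k,j}\|/\|x_{k,j}\|_\infty$. This suffices, because Condition 6 makes that ratio of larger order than $n_k^{\alpha/2}$, while our $\tau$ is $O(n_k^{\alpha/2})$.

Condition 6 also requires $d_n\gg\lambda_k$ and $n_k\lambda_k^2\gg s+n_k^\alpha\log n_k$. Since $\log(np)=O(n_k^\alpha)$, the first half of A4 holds.

In part (i), $sK=O(n^{(1+2\delta)/3})=O(\sqrt n)$ and $K\log n=o(\sqrt n)$, so $LK=O(\sqrt n)$. In part (ii), $s^{3/2}K=o(\sqrt n)$, and

$$\sqrt s\,K\log n=o(n^{1/6+2\delta/3}\log n)=o(\sqrt n)\quad\text{for }\delta<1/2.$$

The required bound on $\eta_n$ is the first clause of their Condition 9. In both parts $s=O(n^{1/3})$, so $sLK=o(n)$. ∎

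### 5.3 Appendix C: Two examples

Both examples use $K=1$, standard Gaussian errors and the SCAD penalty of Fan and Li (2001). This penalty is constant beyond a fixed multiple of $\lambda$, with value of order $\lambda^2$. In both examples $d_n=1/2$, $H=nI$, $b'''=0$, and the penalty is constant on $\mathcal N$ for large $n$.

**Example 1** Let $x_1,x_2$ be orthogonal columns with entries $\pm1$, and let $x_3=(x_1+x_2)/\sqrt2$. Take $\beta^0=(1,1,0)$ and $\lambda=n^{-1/4}$. The original conditions hold with $\alpha=2/5$. On $\mathcal N$, the objective exceeds its value at $\beta^0$ by only $O_P(1)$. The point $(0,0,\sqrt2)$ has the same fit as $\beta^0$ and saves a penalty of order $n\lambda^2=\sqrt n$. So, with probability tending to one, no global maximizer lies in $\mathcal N$.

**Example 2** Let $0<\alpha<1/3$, $m=\lfloor n^{1-2\alpha}\rfloor$ and $\lambda=n^{(\alpha-1)/2}\log n$. The only true variable is an intercept with coefficient $1$. The noise columns are the $2^m$ vectors with entries $\pm\sqrt{n/m}$ in the first $m$ places and zeros elsewhere.

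The printed conditions hold. In particular, $\log p=O(n^{1-2\alpha})$, and the column entries are $O(n^\alpha)=o(n^{(1-\alpha)/2}/\sqrt{\log n})$. At any $\beta$ with $\beta_{\mathcal B}=0$, the largest partial derivative of the log-likelihood in a noise coordinate is

$$\sqrt{n/m}\,\sum_{i\le m}|y_i-\beta_1|\ \ge\ \sqrt{n/m}\sum_{i\le m/2}|y_{2i-1}-y_{2i}|.$$

By the law of large numbers, the right side is of order $n^{1-\alpha}\gg n\lambda$. So, with probability tending to one, no local maximizer has $\beta_{\mathcal B}=0$.
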